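# The Modified Two-Subgradient Extragradient Algorithm for Mappings That Are Monotone Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified two-subgradient extragradient algorithm (MTSEGA) of Chen and Ye evaluates the mapping at infeasible points, and its convergence theorem assumes monotonicity on the whole Hilbert space. We ask what remains true under monotonicity on the feasible set alone. We keep the other hypotheses: global Lipschitz continuity with constant $L$, a smooth convex constraint with a Slater point, and a boundary condition with constant $K$. For a bounded feasible set and a feasible starting point, the answer depends on the dimension. If the step-size $\lambda$ keeps $\lambda(L+K)$ below an absolute constant, then all weak cluster points are solutions, and in finite dimensions the iterates converge. In infinite dimensions weak convergence can fail however small $\lambda(L+K)$ is. It holds when $\lambda(L+K+LR/r)\le 1/4$, where $R$ is the initial distance to the solution set and $r$ is a radius of curvature determined by the constraint. The linear dependence on $R/r$ cannot be improved.

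**Keywords** two-subgradient extragradient algorithm; variational inequality; monotonicity on the feasible set; weak convergence; counterexample

**MR(2020) Subject Classification** 65K15; 47J20; 47J25

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C=\{x\in H:c(x)\le0\}$, where $c$ is smooth and convex. Given $F:H\to H$, the variational inequality problem asks for $x^*\in C$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Its solution set is denoted by $S$. We write $P_D$, $d_D$ and $N_D$ for the metric projection, distance function and normal cone of a closed convex set $D$.

The extragradient algorithm of Korpelevich [2] and its variant by Popov [3] project onto $C$ twice per iteration. Censor et al. [4] and Malitsky and Semenov [5] replaced one of these projections by a projection onto a half-space. In all four methods the main update uses a value of $F$ at a feasible point, so monotonicity is needed only on $C$.

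He and Wu [7] removed the remaining projection onto $C$ by linearizing the constraint, following Fukushima [6]. An inertial version is given in [8]. Chen and Ye [1] combined this device with Popov's and obtained MTSEGA:
$$y_n=P_{C_n}(x_n-\lambda F(y_{n-1})),\qquad x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)),\tag{1.2}$$
where $C_n$ and $T_n$ are the half-spaces recalled in Section 3. They assume that $F$ is $L$-Lipschitz, that $c'$ is $K_1$-Lipschitz, and that $\|F\|\le K_2\|c'\|$ on $\partial C$. With $K=K_1K_2$, they prove weak convergence for $\lambda<\min\{1/(L+2K),1/(3L)\}$.

The point $y_n$ can now lie outside $C$, and [1] requires $F$ to be monotone on all of $H$. Yet Problem (1.1) involves only $F|_C$, and monotonicity can be lost outside $C$. For instance, the saddle operator of a Lagrangian is in general monotone only where the multipliers are nonnegative. Redefining $F$ outside $C$ is not routine, since monotone Lipschitz data need not have a monotone Lipschitz extension [9, Proposition 3]. We therefore ask:

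*Does MTSEGA still converge, with a step-size depending only on $L$ and $K$, if $F$ is monotone only on $C$?*

The answer for bounded $C$ is yes in finite dimensions and no in infinite dimensions. More precisely, let $r=\inf_{\partial C}\|c'\|/K_1$ and $R=d_S(x_1)$. Under Assumption 2.5 and with $x_1=y_0\in C$, we prove the following.

1. If $\lambda(L+K+LR/r)\le1/4$, then $\{x_n\}$ converges weakly to a solution (Theorem 3.4).
2. If $C$ is bounded and $\lambda(L+K)\le\varepsilon_0$, an absolute constant, then every weak cluster point is a solution. If also $\dim H<\infty$, then $\{x_n\}$ converges (Theorem 3.10).
3. In $\ell^2$, weak convergence can fail with $C$ bounded, $\lambda(L+K)$ arbitrarily small and $\lambda LR/r$ bounded by an absolute constant. For unbounded $C$ one can even have $\|x_n\|\to\infty$ (Theorem 4.2).

The first result adapts the Fejér argument of [1]. The third shows that this argument cannot yield the second. For the second we estimate the velocities of an auxiliary feasible sequence, building on the classical decrease of residuals in the proximal point method [13].

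Among related works, [10] needs pseudomonotonicity only on $C$, but keeps its inexact projections feasible. The papers [11, 12] bound the gap and the constraint violation of other methods with linearized constraints. We know of no earlier treatment of the question above.

Section 2 collects standard facts. Section 3 proves the convergence theorems, Section 4 gives the counterexample, and Section 5 concludes.

## 2. Preliminaries

The first three lemmas are standard; see [15].

**Lemma 2.1** *Let $D\ne\emptyset$ be closed and convex. Then $P_D$ is nonexpansive, $x-P_Dx\in N_D(P_Dx)$, and $\|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2$ for $y\in D$. The function $d_D^2$ is convex, with $2$-Lipschitz gradient $2(I-P_D)$.*

**Lemma 2.2** *If $c$ is convex and $c'$ is $K_1$-Lipschitz, then*
$$\frac1{2K_1}\|c'(y)-c'(x)\|^2\le c(y)-c(x)-\langle c'(x),y-x\rangle\le\frac{K_1}2\|y-x\|^2.$$
*If $c$ takes a negative value, then $\partial C=\{c=0\}$ and $N_C(p)=\{tc'(p):t\ge0\}$ for $p\in\partial C$.*

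**Lemma 2.3** (Minty) *If $F$ is continuous and monotone on $C$, then $S=\{x^*\in C:\langle F(x),x-x^*\rangle\ge0\ \ \forall x\in C\}$. In particular, $S$ is closed and convex.*

**Lemma 2.4** (Opial [16]) *Let $S\neq\emptyset$. If $\|x_n-x^*\|$ converges for each $x^*\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Assumption 2.5**

*(A1) $S\ne\emptyset$.*

*(A2) $F$ is $L$-Lipschitz on $H$ and monotone on $C$.*

*(A3) $c$ is convex and takes a negative value, $c'$ is $K_1$-Lipschitz with $K_1>0$, $C\ne H$, and $r:=\inf_{\partial C}\|c'\|/K_1>0$.*

*(A4) $\|F(p)\|\le K_2\|c'(p)\|$ for all $p\in\partial C$. We put $K=K_1K_2$.*

The condition $r>0$ is automatic for bounded $C$: if $c(\hat x)<0$, then $\|c'\|\ge-c(\hat x)/\operatorname{diam}C$ on $\partial C$. By Lemma 2.2, every boundary point lies on a ball of radius $r$ contained in $C$. We also use the local radius
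$$\rho(x)=\inf_{p\in\partial C}\{\|c'(p)\|/K_1+\|x-p\|\}\ge r.$$
This function is $1$-Lipschitz and equals $\|c'\|/K_1$ on $\partial C$. By (A2) and (A4),
$$\|F(x)\|\le\max\{L,K\}\,\rho(x),\quad\forall x\in H.\tag{2.1}$$

## 3. Algorithm and its convergence

**Algorithm 3.1** Take $\lambda>0$ and $x_1,y_0\in H$. For $n\ge1$:

Step 1. Put $g_n=c'(x_n)$, $\ell_n(x)=c(x_n)+\langle g_n,x-x_n\rangle$ and $C_n=\{\ell_n\le0\}$. Set
$$y_n=P_{C_n}(x_n-\lambda F(y_{n-1})).$$

Step 2. Put $T_n=\{x:\langle x_n-\lambda F(y_{n-1})-y_n,x-y_n\rangle\le0\}$. Set
$$x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)).$$

This is the recursion of [1] without its stopping test and its two initial projections onto $C$. A *feasible start* means $x_1=y_0\in C$.

Note that $T_n=H$ if $x_n-\lambda F(y_{n-1})\in C_n$, and $T_n=C_n$ otherwise. In both cases $C\subseteq C_n\subseteq T_n$ and $y_n=P_{T_n}(x_n-\lambda F(y_{n-1}))$. Write
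$$F_n=F(y_n),\quad a_n=\|x_n-y_n\|,\quad b_n=\|x_n-y_{n-1}\|,\quad\rho_n=\rho(x_n),\quad\Phi_n(x)=\|x_n-x\|^2+b_n^2.$$

### 3.1. Step-sizes depending on the initial distance

Parts (i) and (ii) of the next lemma are the usual estimates for Popov's method; compare [1, 3, 5].

**Lemma 3.2** *Under (A2) and (A3) the following hold.*

*(i) $b_{n+1}\le\lambda L(a_n+b_n)$.*

*(ii) For $x\in C$,*
$$\Phi_{n+1}(x)\le\Phi_n(x)-(1-4\lambda^2L^2)(a_n^2+b_n^2)-2\lambda\langle F_n,y_n-x\rangle.$$

*(iii) With $p_n=P_Cy_n$, we have $d_C(y_n)\le a_n^2/(2\rho(p_n))$.*

*(iv) If $\{x_n\}$ is bounded and $a_n,b_n\to0$, then all its weak cluster points lie in $S$.*

**Proof** Part (i) follows from the nonexpansiveness of $P_{T_n}$. Lemma 2.1 gives
$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2-a_n^2-b_{n+1}^2+2\langle x_n-\lambda F_n-y_n,x_{n+1}-y_n\rangle-2\lambda\langle F_n,y_n-x\rangle.$$
Since $x_{n+1}\in T_n$, the first inner product is at most $\lambda\|F_n-F_{n-1}\|b_{n+1}\le2\lambda^2L^2(a_n^2+b_n^2)$. This proves (ii).

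If $y_n\notin C$, then $y_n-p_n$ is a positive multiple of $c'(p_n)$. Hence
$$\|c'(p_n)\|d_C(y_n)\le c(y_n)\le\ell_n(y_n)+\tfrac{K_1}2a_n^2\le\tfrac{K_1}2a_n^2,$$
which is (iii).

In (iv), part (iii) shows that $p_n-y_n$, $p_n-x_n$ and $p_n-y_{n-1}$ tend to $0$. For $x\in C$ we have $\lambda\langle F_{n-1},x-y_n\rangle\ge\langle x_n-y_n,x-y_n\rangle\to0$. Therefore
$$\liminf_n\langle F(x),x-p_n\rangle\ge\liminf_n\langle F(p_n),x-p_n\rangle\ge0,$$
and Lemma 2.3 applies. □

**Lemma 3.3** *Let Assumption 2.5 hold, and let $R\ge0$ satisfy $\lambda(L+K+LR/r)\le1/4$. If $x^*\in S$ and $\Phi_n(x^*)\le R^2$, then*
$$\Phi_{n+1}(x^*)\le\Phi_n(x^*)-\tfrac12(a_n^2+b_n^2).$$

**Proof** By Lemma 2.3, $\langle F(p_n),p_n-x^*\rangle\ge0$. If $y_n\in C$, the claim follows from Lemma 3.2(ii). Otherwise $\|F(p_n)\|\le K\rho(p_n)$, and Lemma 3.2(iii) gives
$$-\langle F_n,y_n-x^*\rangle\le\big(\|F(p_n)\|+L\|y_n-x^*\|\big)d_C(y_n)\le\Big(K+\frac{L\|y_n-x^*\|}{\rho(p_n)}\Big)\frac{a_n^2}2.\tag{3.1}$$
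Since $\|p_n-x^*\|\le\|y_n-x^*\|$ and $\|y_{n-1}-x^*\|\le2R$,
$$\|y_n-x^*\|\le R+\lambda\|F_{n-1}\|\le R+\tfrac14\big(\rho(p_n)+\|y_n-x^*\|+2R\big).$$
Thus $\|y_n-x^*\|\le2R+\rho(p_n)/3$. Substitute this in (3.1), apply Lemma 3.2(ii), and note that
$$4\lambda^2L^2+\lambda K+\lambda L/3+2\lambda LR/r\le1/2.\qquad\square$$

**Theorem 3.4** *Let Assumption 2.5 hold, let the start be feasible, and put $R=d_S(x_1)$. If $\lambda(L+K+LR/r)\le1/4$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Proof** Apply Lemma 3.3 inductively with $x^*=P_Sx_1$. The iterates are bounded and $\sum(a_n^2+b_n^2)<\infty$. Inequality (3.1) holds for every $x^*\in S$, so the positive increments of $\Phi_n(x^*)$ are summable. Hence $\|x_n-x^*\|$ converges for every $x^*\in S$. Lemmas 3.2(iv) and 2.4 finish the proof. □

### 3.2. Step-sizes depending only on $L$ and $K$

Replacing $F$ by $\lambda F$, we take $\lambda=1$ in the following lemmas.

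**Lemma 3.5** *Assume (A2), (A3) and $L\le\varepsilon\le1/26$. Suppose that $x_1\in C$, $b_1\le\varepsilon\rho_1$, and $\|F_n\|\le\varepsilon\rho(y_n)$ for all $n\ge0$. Then, for $n\ge1$,*
$$d_C(x_n)\le\varepsilon\rho_n,\qquad b_n\le\varepsilon\rho_n,\tag{3.2}$$
$$a_n\le3\varepsilon\rho_n,\quad\|F_n\|\le2\varepsilon\rho_n,\quad\|x_{n+1}-x_n\|\le4\varepsilon\rho_n,\quad d_C(x_{n+1})\le13\varepsilon^2\rho_n.\tag{3.3}$$

**Proof** Suppose (3.2) holds at $n$. Then $\|F_{n-1}\|\le2\varepsilon\rho_n$, so $a_n\le d_C(x_n)+\|F_{n-1}\|\le3\varepsilon\rho_n$. It follows that $\|F_n\|\le2\varepsilon\rho_n$ and $b_{n+1}\le4\varepsilon^2\rho_n$.

Next, $\|p_n-x_n\|\le a_n+d_C(x_n)\le\rho_n/2$, so Lemma 3.2(iii) gives $d_C(y_n)\le9\varepsilon^2\rho_n$. These bounds imply (3.3). As $\rho_{n+1}\ge(1-4\varepsilon)\rho_n\ge\rho_n/2$, they also imply (3.2) at $n+1$. □

In Lemmas 3.6–3.9, Assumption 2.5 holds, the start is feasible, and $L+K\le\gamma^2$. The number $\gamma\in(0,1/44]$ is a sufficiently small absolute constant. The letter $M$ denotes absolute constants independent of $\gamma$, and $O(t)$ denotes a scalar or vector of size at most $Mt$. By (2.1), Lemma 3.5 applies with $\varepsilon=\gamma^2$.

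We compare $\{x_n\}$ with a feasible sequence that receives the same values $F_n$ and is drawn slowly towards $x_n$. Put
$$u_1=x_1,\qquad z_n=x_n-u_n,\qquad u_{n+1}=P_C(u_n+\gamma z_n-F_n).$$
Its velocity $v_n=u_{n+1}-u_n$ satisfies
$$v_n=\gamma z_n-F_n-\eta_n,\qquad\eta_n=t_nc'(u_{n+1})\in N_C(u_{n+1}),\tag{3.4}$$
where $t_n\ge0$, and $t_n=0$ unless $u_{n+1}\in\partial C$. For $n\ge2$ let $k_n=\|v_n-v_{n-1}\|$.

**Lemma 3.6** *(i) We have $\|\eta_n\|\le3\gamma^2\rho_n$, $\|z_n\|\le10\gamma\rho_n$, $\|v_n\|\le12\gamma^2\rho_n$ and $K_1t_n\le M\gamma^2$.*

*(ii) If $n\ge2$ and $u_n$ or $u_{n+1}$ lies on $\partial C$, then $\|g_n\|\ge K_1\rho_n/2$ and*
$$0\le-\ell_n(u_{n+1})\le M\|g_n\|(k_n+k_{n+1}+\gamma\|z_n\|).$$

*(iii) For $n\ge2$, $\|y_n-u_{n+1}\|\le M(k_n+k_{n+1}+\|z_n\|+\|z_{n-1}\|)$.*

**Proof** (i) By convexity of $d_C$,
$$\|\eta_n\|=d_C((1-\gamma)u_n+\gamma x_n-F_n)\le\gamma d_C(x_n)+\|F_n\|\le3\gamma^2\rho_n.$$
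Write $x_{n+1}=x_n-F_n-\beta_ng_n$, where $\beta_n\ge0$, and $\beta_n>0$ only if $T_n=C_n$ and $\ell_n(x_{n+1})=0$. Then
$$z_{n+1}=(1-\gamma)z_n+\eta_n-\beta_ng_n.\tag{3.5}$$
By (3.3), $\|\beta_ng_n\|\le6\gamma^2\rho_n$. So $\|z_n\|\le10\gamma\rho_n$ implies
$$\|z_{n+1}\|\le(10\gamma-\gamma^2)\rho_n\le10\gamma(1-4\gamma^2)\rho_n\le10\gamma\rho_{n+1}.$$
Next, $\|v_n\|\le\|\gamma z_n-F_n\|\le12\gamma^2\rho_n$. Hence $u_n$ and $u_{n+1}$ are within $11\gamma\rho_n$ of $x_n$. If $t_n>0$, then $K_1t_n=\|\eta_n\|/\rho(u_{n+1})\le M\gamma^2$.

(ii) Since $\|c'\|=K_1\rho$ on $\partial C$, we get $\|g_n\|\ge(1-22\gamma)K_1\rho_n\ge K_1\rho_n/2$. It follows that $\|c'(u_n)\|$ and $\|c'(u_{n+1})\|$ are at most $2\|g_n\|$.

Let $\ell^j$ be the linearization of $c$ at $u_j$, for $j=n,n+1$. The numbers $\ell^j(u_{j\pm1})$ are nonpositive, and their sum is at least $2c(u_j)-2\|g_n\|k_j$. So each of them has this lower bound.

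If $u_{n+1}\in\partial C$, this gives $c(u_n)\ge\ell^{n+1}(u_n)\ge-2\|g_n\|k_{n+1}$. The same bound on $c(u_n)$ is trivial if $u_n\in\partial C$. Therefore
$$\ell^n(u_{n+1})\ge-\|g_n\|(2k_n+4k_{n+1}).$$
Finally, $\ell^n(x_n)\le c(x_n)$ yields
$$\ell^n(u_{n+1})-\ell_n(u_{n+1})\le\langle c'(u_n)-g_n,u_{n+1}-x_n\rangle\le22\gamma\|g_n\|\|z_n\|.$$

(iii) By (3.4),
$$x_n-F_{n-1}=u_{n+1}+t_{n-1}g_n+\big[z_n-\gamma z_{n-1}-(v_n-v_{n-1})+t_{n-1}(c'(u_n)-g_n)\big].$$
The bracket is $O(k_n+\|z_n\|+\|z_{n-1}\|)$. If $t_{n-1}=0$, use $u_{n+1}\in C_n$. Otherwise $u_n\in\partial C$, and $P_{C_n}(u_{n+1}+t_{n-1}g_n)$ is within $-\ell_n(u_{n+1})/\|g_n\|$ of $u_{n+1}$, so (ii) applies. □

The sequence $\{u_n\}$ is an inexact proximal point sequence. Indeed, $v_n=e_n-\xi_n$, where
$$\xi_n=F(u_{n+1})+\eta_n\in(F+N_C)(u_{n+1}),\qquad e_n=\gamma z_n+F(u_{n+1})-F_n.$$
For $n\ge2$, monotonicity on $C$ and Lemma 3.6(iii) give
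$$m_n:=\langle\xi_n-\xi_{n-1},v_n\rangle\ge\langle\eta_n,v_n\rangle\ge0,\tag{3.6}$$
$$\|e_n\|\le M\gamma(\|z_n\|+\|z_{n-1}\|)+M\gamma^2(k_n+k_{n+1}).\tag{3.7}$$

**Lemma 3.7** *For $n\ge2$,*
$$\|\xi_n\|^2-\|\xi_{n-1}\|^2+\tfrac12k_n^2+2m_n\le\|e_n\|^2+\|e_{n-1}\|^2.$$

**Proof** Substituting $v_n=e_n-\xi_n$ in the definition of $m_n$ gives
$$\|\xi_n\|^2-\|\xi_{n-1}\|^2+\|\xi_n-\xi_{n-1}-e_n\|^2+2m_n=\|e_n\|^2.$$
The third term equals $\|v_n-v_{n-1}+e_{n-1}\|^2\ge\frac12k_n^2-\|e_{n-1}\|^2$. □

To control the errors $e_n$, we must estimate $z_n$. Put
$$q_n=k_n+\sqrt{m_n}+\gamma\|z_n\|,\qquad Q_n=\sum_{j=n-4}^{n+1}q_j\quad(n\ge6).$$
The next lemma says that the normal reaction $\eta_n$ cannot grow abruptly. It is needed for the steps with $T_n=H$. Its proof averages two monotonicity inequalities, as in the transportation formula of [14].

**Lemma 3.8** *Let $n\ge6$, $t_n>0$ and $\hat g=g_n/\|g_n\|$. Then*
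$$h:=\langle\hat g,\tfrac23\eta_n-\eta_{n-1}\rangle\le MQ_n.$$

**Proof** We may assume $h>0$. Put
$$U=u_{n+1}-u_{n-2},\qquad\bar u=\tfrac23u_{n+1}+\tfrac13u_{n-2}\in C,\qquad w=\bar u-h\hat g.$$
By Lemma 3.6(i), the segment $[\bar u,w]$ lies within $O(\gamma\rho_n)$ of $x_n$. Since $\|g_n\|\ge K_1\rho_n/2$, we have $\langle c',\hat g\rangle>0$ on this segment for small $\gamma$. Thus $w\in C$, and
$$\langle\xi_n-\eta_n-F(w),u_{n+1}-w\rangle\ge0,\qquad\langle\xi_{n-3}-F(w),u_{n-2}-w\rangle\ge0.$$
Add these with weights $2/3$ and $1/3$, and use $\langle\eta_n,U\rangle\ge0$:
$$\tfrac29\langle\xi_n-\xi_{n-3},U\rangle+h\big\langle\tfrac23(\xi_n-\eta_n)+\tfrac13\xi_{n-3}-F(w),\hat g\big\rangle\ge0.\tag{3.8}$$

For $n-2\le j\le n$ we have $U=3v_j+O(Q_n)$ and, by (3.7), $\xi_j-\xi_{j-1}=O(Q_n)$. Hence
$$\langle\xi_n-\xi_{n-3},U\rangle=3(m_{n-2}+m_{n-1}+m_n)+O(Q_n^2)=O(Q_n^2).$$
Also $F(u_n)=\xi_{n-1}-\eta_{n-1}$ and $\|F(w)-F(u_n)\|\le\gamma^2(h+k_n+k_{n-1})$. So (3.8) implies $(1-\gamma^2)h^2\le M(Q_n^2+hQ_n)$, which proves the claim. □

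**Lemma 3.9** *For $n\ge6$, $\|z_{n+1}\|^2\le(1-\gamma)\|z_n\|^2+MQ_n^2$.*

**Proof** Let $\delta_n=t_n(c'(u_{n+1})-g_n)$. If $t_n>0$, then $c(u_n)\le0=c(u_{n+1})$. Lemma 2.2 and (3.6) therefore give
$$t_n^2\|c'(u_{n+1})-c'(u_n)\|^2\le2K_1t_n\langle\eta_n,v_n\rangle\le M\gamma^2m_n.$$
Together with $t_n\|c'(u_n)-g_n\|\le M\gamma^2\|z_n\|$, this shows that $\|\delta_n\|\le M\gamma q_n$.

By (3.5), $z_{n+1}-(t_n-\beta_n)g_n=(1-\gamma)z_n+\delta_n$. Squaring and using $\gamma\|z_n\|\le q_n$, we obtain
$$\|z_{n+1}\|^2\le(1-\gamma)\|z_n\|^2+Mq_n^2+X_n,$$
where
$$X_n=2(t_n-\beta_n)\big(\ell_n(x_{n+1})-\ell_n(u_{n+1})\big)-(t_n-\beta_n)^2\|g_n\|^2.$$
If $t_n=\beta_n$, then $X_n=0$. If $t_n<\beta_n$, then $\ell_n(x_{n+1})=0\ge\ell_n(u_{n+1})$, so $X_n\le0$.

Now let $t_n>\beta_n$, and put $\tau=(t_n-\beta_n)\|g_n\|$. We claim that
$$\ell_n(x_{n+1})/\|g_n\|\le\tau/3+MQ_n.\tag{3.9}$$
This is clear if $T_n=C_n$. If $T_n=H$, then $\beta_n=0$ and $x_{n+1}=y_n+F_{n-1}-F_n$ with $y_n\in C_n$. By (3.4) and Lemma 3.8,
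$$\frac{\ell_n(x_{n+1})}{\|g_n\|}\le\langle\hat g,F_{n-1}-F_n\rangle\le\langle\hat g,\eta_n-\eta_{n-1}\rangle+MQ_n\le\tfrac13\langle\hat g,\eta_n\rangle+MQ_n.$$
Since $\eta_n=\tau\hat g+\delta_n$, we get (3.9). Finally, (3.9) and Lemma 3.6(ii) give
$$X_n\le2\tau(\tau/3+MQ_n)-\tau^2\le3M^2Q_n^2.\qquad\square$$

**Theorem 3.10** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let Assumption 2.5 hold, let $C$ be bounded, let the start be feasible, and let $\lambda(L+K)\le\varepsilon_0$. Then $\{x_n\}$ is bounded, $\|x_n-y_n\|\to0$, and every weak cluster point of $\{x_n\}$ belongs to $S$. If $\{x_n\}$ has a strong cluster point, in particular if $\dim H<\infty$, then it converges strongly to a point of $S$.*

**Proof** Take $\varepsilon_0=\gamma^2$ and rescale so that $\lambda=1$. By (3.2), $d_C(x_n)\le\gamma^2(\sup_C\rho+d_C(x_n))$. Hence $\{x_n\}$ is bounded, and so are $z_n$, $\xi_n$, $e_n$, $k_n$ and $m_n$. Put
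$$Z_N=\sum_{n=2}^N\|z_n\|^2,\qquad W_N=\sum_{n=2}^N(k_n^2+m_n).$$
Sum Lemma 3.7 using (3.7), and sum Lemma 3.9. The end terms are bounded, so for some $B$ independent of $N$,
$$W_N\le M\gamma^2Z_N+M\gamma^4W_N+B,\qquad\gamma Z_N\le M(W_N+\gamma^2Z_N)+B.$$
For small $\gamma$, substituting the first inequality in the second gives $\gamma Z_N\le M\gamma^2Z_N+B'$, with $B'$ independent of $N$. Fix $\gamma$ so small that $M\gamma\le1/2$ and all earlier requirements hold. Then $Z_N$ and $W_N$ are bounded, so $z_n\to0$ and $k_n\to0$.

For each fixed $j$ we now have $u_{n+j}-u_n-jv_n\to0$. Thus $\limsup_n\|v_n\|\le\operatorname{diam}C/j$, and so $v_n\to0$. Lemma 3.6(iii) gives $y_n-u_{n+1}\to0$. It follows that $a_n,b_n\to0$, and Lemma 3.2(iv) applies.

If $x^*$ is a strong cluster point, then $x^*\in S$ and $\liminf_n\Phi_n(x^*)=0$. By Lemma 3.3 with $R=r$, the sequence $\Phi_n(x^*)$ is eventually nonincreasing. Hence it tends to $0$. □

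## 4. A counterexample in infinite dimensions

We first exhibit a three-dimensional run that accumulates a fixed amount of infeasibility, however slowly it moves. We then chain infinitely many such runs. The infeasibility of each run supplies a fraction $1/m$ of the starting vector of each of the next $m$ runs, and this displacement has norm only $O(m^{-1/2})$.

In $E=\mathbb C\times\mathbb R\cong\mathbb R^3$, define
$$\Gamma=\{(\zeta,s):|\zeta|\le s+1\},\qquad c_0=d_\Gamma^2-\tfrac12,\qquad C_0=\{c_0\le0\},$$
$$A_\omega(\zeta,s)=(i\omega\zeta,\omega^2s),\qquad w=(10,10).$$
The operator $A_\omega$ is monotone, and has norm $\omega$ for $0<\omega\le1$. We have $\sqrt2\,d_\Gamma\ge(|\zeta|-s-1)_+$, with equality for $s\ge-1$. All points within $1/2$ of the ray $\mathbb R_+w$ belong to $\Gamma$. Finally, $c_0$ satisfies (A3) with $K_1=2$ and $r=1/\sqrt2$.

**Lemma 4.1** *There are absolute constants $\omega_0,\kappa\in(0,1)$ such that the following holds for $0<\omega\le\omega_0$. Run Algorithm 3.1 for $c_0$ and $A_\omega$ with $\lambda=1$, where $\|x_1-w\|\le1/10$ and $\|x_1-y_0\|\le30\omega$. Then $\|x_n\|\le15$ for all $n$, both $x_n$ and $y_n$ tend to $0$, and*
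$$\sum_{n\ge1}d_{C_0}(y_n)\ge\kappa.$$

**Proof** Since $\langle A_\omega y,y\rangle\ge0$, Lemma 3.2(ii) gives $\Phi_n(0)\le15^2$ and $a_n,b_n\to0$. The origin is interior to $C_0$, so any solution $x^*$ satisfies $\langle A_\omega x^*,x\rangle\ge\langle A_\omega x^*,x^*\rangle\ge0$ for all small $x$. This forces $x^*=0$. By Lemma 3.2(iv), $x_n,y_n\to0$.

Lemma 3.5 applies with $\varepsilon=50\omega$. It gives $a_n,b_n=O(\omega)$ and $d_{C_0}(x_n)=O(\omega^2)$. Write $x_n=(\zeta_n,s_n)$. Both $A_\omega y_{n-1}$ and $A_\omega y_n$ equal $(i\omega\zeta_n,0)+O(\omega^2)$. By rotational symmetry, $(i\zeta_n,0)$ is orthogonal to $g_n$. Hence
$$y_n=((1-i\omega)\zeta_n,s_n)+O(\omega^2),\qquad x_{n+1}=((1-i\omega)\zeta_n,s_n)+O(\omega^2).\tag{4.1}$$
As $c_0$ is nonincreasing in $s$, the projection onto $T_n$ does not decrease $s$. Using $a_n\le1$, we get $s_{n+1}+1\ge(1-\omega^2)(s_n+1)$. So $s_n>-1$ for all $n$.

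Call $n$ *active* if $T_n\ne H$. For such $n$ we have $c_0(y_n)\ge\ell_n(y_n)=0$. The complex component of $g_n$ therefore has modulus $|\zeta_n|-s_n-1\ge1-O(\omega)$. By (4.1), $y_n=(e^{-i\omega}\zeta_n,s_n)+O(\omega^2)$, so $\|c_0'(y_n)-g_n\|\ge\omega/2$ for small $\omega$. Lemma 2.2 gives $c_0(y_n)\ge\omega^2/16$. Since $c_0$ is Lipschitz on bounded sets,
$$d_{C_0}(y_n)\ge\omega^2/M\quad\text{for every active }n.\tag{4.2}$$

For inactive $n$ we have $x_{n+1}=x_n-A_\omega y_n$. Then (4.1) gives $\zeta_{n+1}=(1-i\omega-\omega^2)\zeta_n+O(\omega^3)$, and
$$|\zeta_{n+1}|=(1-\omega^2/2)|\zeta_n|+O(\omega^3),\qquad s_{n+1}=(1-\omega^2)s_n+O(\omega^3).$$
For active $n$ the two displayed relations hold with errors $O(\omega^2)$, again by (4.1).

Let $N=\lfloor\omega^{-2}\rfloor$, and let $J$ count the active indices up to $N$. Since $10(e^{-1/2}-e^{-1})>2.38$, iterating these relations gives
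$$|\zeta_{N+1}|-s_{N+1}\ge2.28-M(\omega+J\omega^2).$$
On the other hand, $|\zeta|-s\le2$ on $C_0$, so the left side is at most $2+M\omega^2$. Thus $J\omega^2\ge1/M$ for small $\omega$, and (4.2) completes the proof. □

**Theorem 4.2** *There is an absolute constant $M_0$ such that, for every $\varepsilon\in(0,1]$, there exist $c$ and $F$ on $\ell^2$ with the following properties.*

*(i) Assumption 2.5 holds with $L+K\le\varepsilon$, and $F$ agrees on $C$ with a bounded linear monotone operator.*

*(ii) $\operatorname{diam}C\le M_0r/\varepsilon$.*

*(iii) For $\lambda=1$ and some feasible start, $\{x_n\}$ does not converge weakly.*

*If (ii) is dropped, one can also arrange that $\|x_n\|\to\infty$.*

**Proof** Let $H$ be the Hilbert sum $\mathbb R\oplus E\oplus E\oplus\cdots$, with elements $x=(x^0,x^1,x^2,\dots)$. Put $m=\lceil(240/(\kappa\varepsilon))^2\rceil$.

*Step 1. The trajectory.* For $j=1,2,\dots$ in turn, we construct sequences $x_n^j,y_n^j\in E$, a positive number $\omega_j\le\min\{\omega_0,\varepsilon/(200\sqrt m)\}$, and a time $N_j$, starting from $N_0=1$. We also construct weights $\theta_n^j\ge0$ that vanish outside $N_{j-1}\le n\le N_j-3$ and satisfy $\sum_n\theta_n^j=1$.

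Given the earlier blocks, put
$$x_1^j=y_0^j=\Big(1-\frac{j-1}m\Big)_+w,\qquad f_n^j=\frac wm\sum_{i=\max\{1,j-m\}}^{j-1}\theta_n^i.$$
Then $x_1^j+\sum_nf_n^j=w$, and $f_n^j=0$ for $n\ge N_{j-1}-2$. For $1\le n<N_{j-1}$ define
$$y_n^j=x_n^j-A_{\omega_j}y_{n-1}^j+f_{n-1}^j,\qquad x_{n+1}^j=x_n^j-A_{\omega_j}y_n^j+f_n^j.\tag{4.3}$$
If $\omega_j$ were $0$, these finitely many points would satisfy $x_n^j\in[0,w]$, $y_n^j\in[0,2w]$ and $x_{N_{j-1}}^j=w$. Choose $\omega_j>0$ so small that each point is within $1/10$ of that position. All of them then lie in $\Gamma$.

With $N=N_{j-1}$ and $j\ge2$, we have
$$\|x_N^j-y_{N-1}^j\|=\|A_{\omega_j}(y_{N-2}^j-y_{N-1}^j)\|\le30\omega_j.$$
For $j=1$ the left side is $0$. From time $N_{j-1}$ on, continue block $j$ by the run of Lemma 4.1. Choose $N_j\ge N_{j-1}+3$ such that $\|x_n^j\|,\|y_n^j\|\le2^{-j}$ for $n\ge N_j-2$. These points lie in $\Gamma$ too. Finally, put
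$$\Sigma_j=\sum_nd_{C_0}(y_n^j)\in[\kappa,\infty),\qquad\theta_n^j=d_{C_0}(y_n^j)/\Sigma_j.$$

*Step 2. The problem.* Let $G=\{x:x^j\in\Gamma\text{ for all }j\ge1\}$, and let $D$ be the closed ball of radius $30\sqrt m$ about $0$. Define
$$c(x)=d_G(x)^2+d_D(x)^2-\tfrac12.$$
Then $c(0)<0$, and we can take $K_1=4$. The vector $x-P_Dx$ is a nonnegative multiple of $x$, and $\langle x-P_Gx,x\rangle\ge0$. Hence $\|c'\|^2\ge4(d_G^2+d_D^2)=2$ on $\partial C$. So $r\ge\sqrt2/4$ and $\operatorname{diam}C\le62\sqrt m$, which gives (ii).

Let $Ax=(0,A_{\omega_1}x^1,A_{\omega_2}x^2,\dots)$ and $\sigma_j=(-1)^j$. Let $V_j\in H$ have entry $\sigma_j/m$ in coordinate $0$, entry $w/m$ in each of the blocks $j+1,\dots,j+m$, and zero elsewhere. Then $\|V_j\|\le15/\sqrt m$. Define
$$\psi_j(x)=\Big(d_{C_0}(x^j)-\sup_{i\ge1,\ i\ne j}d_{C_0}(x^i)\Big)_+,\qquad F(x)=Ax-\sum_{j\ge1}\frac{\psi_j(x)}{\Sigma_j}V_j.$$
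Each $\psi_j$ is $2$-Lipschitz, and at most one of them is nonzero at any point. The sum is therefore Lipschitz with constant $60/(\kappa\sqrt m)\le\varepsilon/4$, and we can take $L=\varepsilon/2$.

If $x\in C$, then every block $x^j$ lies in $C_0$, so $F(x)=Ax$. Thus $F$ is monotone on $C$ and $0\in S$. Moreover $\|F\|\le31\varepsilon/200$ on $C$, so (A4) holds with $K=\varepsilon/2$. This proves (i).

*Step 3. The algorithm follows the trajectory.* Set $x_1^0=y_0^0=0$ and $f_n^0=\sum_j\sigma_j\theta_n^j/m$, and define $y_n^0=x_n^0+f_{n-1}^0$ and $x_{n+1}^0=x_n^0+f_n^0$. Then $|x_n^0|\le1/m$.

Let $N_{j-1}\le n<N_j$. The blocks of $x_n$ and $y_n$ beyond $j+m$ vanish. The blocks $i<j$ of $x_n$ have norm at most $2^{-i}$, and its remaining $m+1$ blocks have norm at most $15$. So $x_n\in D$.

Every block of $x_n$ other than the $j$th lies in $\Gamma$. Hence $C_n$ constrains only block $j$, where it is the linearized set for $c_0$ at $x_n^j$. At any time at most one block of $y_n$ is outside $C_0$, so $\psi_i(y_n)=\Sigma_i\theta_n^i$ for all $i$ and $n$. Consequently block $i$ of $F(y_n)$ equals $A_{\omega_i}y_n^i-f_n^i$, and coordinate $0$ equals $-f_n^0$.

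Algorithm 3.1 thus performs (4.3) in the blocks $i>j$ and the run of Lemma 4.1 in block $j$. In the blocks $i<j$ it performs unprojected steps. These agree with the runs of Lemma 4.1, because the linearized set for $c_0$ at a point of $\Gamma$ is all of $E$. The algorithm therefore generates exactly the constructed sequences. Since
$$x_{N_j}^0=(\sigma_1+\dots+\sigma_j)/m$$
alternates between $-1/m$ and $0$, we obtain (iii).

For the last assertion, take $\sigma_j=1$ and replace $D$ by the cylinder $\{x:\sum_{j\ge1}\|x^j\|^2\le900m\}$. Now $x-P_Dx$ is a nonnegative multiple of $(0,x^1,x^2,\dots)$, so the bounds on $r$, $L$ and $K$ are unchanged. The same verification gives $x_n^0\to\infty$. □

**Remark 4.3** The example also applies with the initialization of [1]. Take $x_0=x_1+F(x_1)$ and $y_0=x_1$. Since $x_1\in G\cap D$ and $\|F(x_1)\|<1/2$, we have $x_1-F(x_1)\in C$, so the same iterates result.

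In the bounded example, $\lambda(L+K)\le\varepsilon$ and $R/r\le M_0/\varepsilon$. Hence $R/r$ in Theorem 3.4 cannot be replaced by $\varphi(R/r)$ for any nondecreasing $\varphi$ with $\varphi(t)=o(t)$, even if $1/4$ is replaced by a smaller positive constant.

## 5. Concluding remarks

For bounded feasible sets and feasible starts, MTSEGA does not need monotonicity outside $C$ to produce solutions as weak cluster points. A step-size of order $1/(L+K)$ suffices for this, and in finite dimensions it gives convergence. To guarantee weak convergence of the whole sequence in every Hilbert space, the additional term $LR/r$ is needed.

We have not computed $\varepsilon_0$, and our proof gives a value much smaller than the constants in [1]. Its best value remains open. We also do not know whether the finite-dimensional conclusion of Theorem 3.10 holds for unbounded $C$.

## References

[1] Jiaxin CHEN, Minglu YE. *A new modified two-subgradient extragradient algorithm for solving variational inequality problems*. J. Math. Res. Appl., 2022, **42**(4): 402–412.

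[2] G. M. KORPELEVICH. *The extragradient method for finding saddle points and other problems*. Matecon, 1976, **12**: 747–756.

[3] L. D. POPOV. *A modification of the Arrow-Hurwicz method for search of saddle points*. Math. Notes, 1980, **28**(5): 845–848.

[4] Y. CENSOR, A. GIBALI, S. REICH. *The subgradient extragradient method for solving variational inequalities in Hilbert space*. J. Optim. Theory Appl., 2011, **148**(2): 318–335.

[5] Y. V. MALITSKY, V. V. SEMENOV. *An extragradient algorithm for monotone variational inequalities*. Cybernet. Systems Anal., 2014, **50**(2): 271–277.

[6] M. FUKUSHIMA. *A relaxed projection method for variational inequalities*. Math. Programming, 1986, **35**(1): 58–70.

[7] Songnian HE, Tao WU. *A modified subgradient extragradient method for solving monotone variational inequalities*. J. Inequal. Appl., 2017, **2017**(1): 1–14.

[8] Yu CAO, Ke GUO. *On the convergence of inertial two-subgradient extragradient method for variational inequality problems*. Optimization, 2020, **69**(6): 1237–1253.

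[9] E. K. RYU, A. B. TAYLOR, C. BERGELING, P. GISELSSON. *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*. arXiv:1812.00146.

[10] R. DÍAZ MILLÁN, O. P. FERREIRA, J. UGON. *Extragradient method with feasible inexact projection to variational inequality problem*. arXiv:2309.00648.

[11] Liang ZHANG, Niao HE, M. MUEHLEBACH. *Primal methods for variational inequality problems with functional constraints*. arXiv:2403.12859.

[12] Yonghong YAO, L. O. JOLAOSO, Y. SHEHU, Jen-Chih YAO. *Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds*. arXiv:2609.32981.

[13] H. BRÉZIS, P.-L. LIONS. *Produits infinis de résolvantes*. Israel J. Math., 1978, **29**: 329–345.

[14] R. S. BURACHIK, C. A. SAGASTIZÁBAL, B. F. SVAITER. *ε-enlargements of maximal monotone operators: theory and applications*. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25–43.

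[15] H. H. BAUSCHKE, P. L. COMBETTES. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[16] Z. OPIAL. *Weak convergence of the sequence of successive approximations for nonexpansive mappings*. Bull. Amer. Math. Soc., 1967, **73**(4): 591–597.
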